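# Finding a Maximal Matching of a Hidden Graph in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a maximal matching of a hidden graph on $n$ vertices can be found when a query only reveals whether a set of vertices contains an edge. Shih [13] finds one with $O(\mu\log n)$ sequential queries, where $\mu\ge1$ is the matching number, and asks whether the number of rounds can be reduced. We give a randomized algorithm that always outputs a maximal matching, runs in $O(\log\log n)$ rounds, and still asks only $O(\mu\log n)$ queries in expectation, without knowing $\mu$. The number of queries has optimal order for every $\mu$. The number of rounds has optimal order in the worst case over $n$-vertex graphs, even if $n\log^{O(1)}n$ queries are allowed. We also show that the deterministic $r$-round query complexity is $n+n^2/r^2$, up to polylogarithmic factors. Thus a deterministic algorithm with a near-linear number of queries needs about $\sqrt n$ rounds.

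# Chapter 1. Introduction

## 1.1. Motivation

In pooling experiments such as multiplex PCR, several chemicals share a tube, and we only observe whether some two of them react. Many tubes can be processed together. The cost is therefore the number of tubes, while the time is the number of successive batches.

Suppose that we want disjoint reacting pairs such that no two of the remaining chemicals react. This can be far cheaper than finding all reactions, of which there may be quadratically many. It is also the first step of the graph learning algorithm in Shih's thesis [13]. There the pairs are found one at a time, and the first open problem of the thesis is to reduce the rounds of this step. The difficulty is that searches made in parallel tend to find the same few highly reactive chemicals.

## 1.2. Mathematical formulation

A simple graph $G=(V,E)$ has $n$ known vertices and unknown edges. For $S\subseteq V$, the *edge-detecting query* $Q(S)$ returns 1 if $S$ contains an edge and 0 otherwise. We must output a maximal matching of $G$. The *sequential algorithm* of [13] repeatedly finds an edge among the unmatched vertices, using the binary search of Angluin and Chen [4] at $O(\log n)$ queries per edge.

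Most earlier work concerns learning all $m$ edges. Angluin and Chen [4] use $O(m\log n)$ queries, and the constant was improved in [13] and [7]. Later, Abasi and Bshouty [1] came close to this bound in a constant number of rounds. Kupfer and Nisan [9] studied the rounds needed to find a single edge.

Matchings have been studied with stronger access to the graph. Filtering [10, 3] gives a maximal matching in $O(\log n/\log\log n)$ rounds of linear sketches of size $n\log^{O(1)}n$, and we know of no better published bound at near-linear cost. With such sketches, Assadi et al. [5] find an approximately maximum matching, which need not be maximal, in $O(\log\log n)$ rounds. They also prove a matching lower bound. Behnezhad et al. [6] find a maximal matching in $O(\log\log n)$ rounds on parallel machines that together store the whole graph. Recently, Mehra et al. [11], improving on Nisan [12], showed that deterministic constant-factor bipartite matching in $r$ rounds takes about $n^2/r^2$ demand queries *per round*.

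In this paper we answer Shih's question for both randomized and deterministic algorithms.

1. If the matching number $\mu$ is positive, then $O(\log\log n)$ rounds and an expected $O(\mu\log n)$ queries suffice (Theorem 3.2.5). So the expected number of answer bits is within a constant factor of the length of the output. Theorems 2.3.1 and 2.3.2 show that neither order can be improved in the worst case while keeping the other.
2. Deterministically, $r$ rounds require $\Omega(n\log n+n^2/(r\log n)^2)$ queries *in total*, and $O(n\log n+n^2\log^5 n/r^2)$ queries suffice (Theorem 3.2.6).

# Chapter 2. Preliminaries

## 2.1. Notations

We write $e(X)$ for the number of edges of $G[X]$, and $V(M)$ for the set of vertices covered by a matching $M$. Let $\mu$ be the largest size of a matching and $\tau$ the smallest size of a vertex cover, so that $\mu\le\tau\le2\mu$. A random set of *density* $\alpha$ contains each vertex independently with probability $\alpha$. The symbol $\log$ denotes the binary logarithm, and $n$ is assumed large.

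We use Vizing's theorem [15]: the edges of a simple graph of maximum degree $\Delta$ can be partitioned into $\Delta+1$ matchings.

## 2.2. Models

In an $r$-round algorithm, the queries of a round may depend on the answers from earlier rounds only. There are three types.

1. A *deterministic* algorithm uses no random bits and is always correct.
2. A *Monte Carlo* algorithm has a fixed query bound and is correct with probability at least $2/3$ on every graph.
3. A *Las Vegas* algorithm is always correct and always respects its round bound. We count its expected number of queries.

By Markov's inequality, Monte Carlo lower bounds also hold for Las Vegas algorithms, up to a factor of 3.

## 2.3. Lower bounds

**Theorem 2.3.1.** *For $1\le\mu\le n/2$, a Monte Carlo algorithm needs $\Omega(\mu\log n)$ queries to find a maximal matching in graphs with matching number $\mu$.*

**Proof.** If $G$ is a matching, the output must be $G$. There are $n!/((n-2\mu)!\,2^\mu\mu!)\ge(n/e^2)^\mu$ matchings with $\mu$ edges. For some choice of its random bits the algorithm succeeds on two thirds of them, while $q$ queries allow at most $2^q$ outputs. □

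The order $\log\log n$ in the next theorem can also be deduced from [5]. We give a short direct proof, which shares the idea of nesting many smaller instances.

**Theorem 2.3.2.** *An $r$-round Monte Carlo algorithm for maximal matching needs*
$$\Omega\!\left(\frac{n^{1+1/(2^r-1)}}{(r\log n)^2}\right)$$
*queries. In particular, $n\log^{O(1)}n$ queries require $(1-o(1))\log\log n$ rounds.*

**Proof.** Put $x=\frac12(n/2)^{1/(2^r-1)}$. If $x<8r+1$, the bound follows from Theorem 2.3.1. Otherwise let $\Lambda\in[x/2,x]$ be a multiple of $8r+1$. Define $n_0=2$ and $n_i=\Lambda n_{i-1}^2$, so that $n_r=2(2\Lambda)^{2^r-1}\le n$.

A *cluster of height 0* is a pair of vertices, joined with probability $1/2$. A *cluster of height $i$* has $n_i$ vertices. It is split uniformly at random into $n_i/(8r+1)$ *hubs* and sets of size $n_{i-1}$. The hubs are joined to all other vertices of the cluster, and each of the sets independently carries a cluster of height $i-1$.

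Let $G$ consist of independent clusters of height $r$ on fixed disjoint sets with $N\ge n/2$ vertices in all. The other vertices are isolated. There are at most $N/8$ hubs.

Let $t=\lceil4(8r+1)\ln n\rceil$. It suffices to show that a deterministic algorithm with $q\le N\Lambda/(40t^2)\le n^2$ queries succeeds on this distribution with probability less than $2/3$.

We reveal information so that the following holds when $i$ rounds remain. Everything is known except the interiors of some *fresh* clusters of height $i$. These interiors are independent and have their original distribution, and all earlier answers are determined by what is known.

For a query $S$ of the next round, call $v\in S$ *relevant* if it shares a fresh cluster with another vertex of $S$. Reveal the split of every fresh cluster.

- Suppose $S$ has at least $t$ relevant vertices. One of them is a hub, and hence $Q(S)=1$, except with probability $(1-\frac1{8r+1})^t\le n^{-4}$. In the exceptional case, reveal all of $G$.
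- Otherwise, reveal every subcluster that contains two vertices of $S$. This determines $Q(S)$. Two given vertices of a fresh cluster share a subcluster with probability at most $n_{i-1}/n_i$. So the revealed subclusters have expected total size at most $(t^2/2)\,n_{i-1}^2/n_i=t^2/(2\Lambda)$.

The other subclusters become fresh. They were selected using only the splits, so the invariant is preserved.

With probability at least $0.9-n^{-2}$, no exception occurs and the revealed subclusters have at most $N/8$ vertices in all. Then at least $3N/8$ fresh pairs remain, and the output $M$ is determined. If $M$ consists of disjoint pairs, at least $N/4$ fresh pairs contain no vertex that $M$ pairs with a hub. For each such pair $uv$, all other neighbors of $u$ and $v$ are hubs. So correctness requires that $uv\in M$ if and only if $uv\in E$. The success probability is therefore at most $0.1+n^{-2}+2^{-N/4}<2/3$. □

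The next proof adapts the hitting-set adversary of [12, 11].

**Theorem 2.3.3.** *A deterministic $r$-round algorithm for maximal matching needs $\Omega(n^2/(r\log n)^2)$ queries.*

**Proof.** We may assume that $r\le n/8$ and that there are $q\le n^2$ queries. Put $t=\lceil24r\ln n\rceil$. The adversary keeps a graph $H$, initially complete, and a vertex set $Z$, initially empty.

At the start of a round, for each query $S$ let $S'$ be the set of non-isolated vertices of $H[S]$. A random choice shows that some $\lceil3(n/t)\ln n\rceil\le n/(4r)$ vertices meet every $S'$ of size at least $t$. Add them to $Z$. Answer 1 if $S'$ meets $Z$. Otherwise answer 0 and delete the edges of $H[S]$. There are fewer than $t^2/2$ of these, and none meets $Z$.

Both the final $H$ and its subgraph of edges meeting $Z$ agree with all answers. The output is a matching of the latter, so it has at most $|Z|\le n/4$ edges. It is maximal in $H$, so $H$ has an independent set of size at least $n/2$. Hence $qt^2/2\ge\binom{\lceil n/2\rceil}2$. □

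## 2.4. Two Algorithms

We need the following result of Abasi and Bshouty [1]: *a graph on at most $n$ vertices with an unknown number $m\ge1$ of edges can be learned by a Las Vegas algorithm in $O(1)$ rounds with $O(m\log n+\sqrt m\log n\log\log n)$ expected queries.* We remove the second term by hashing and binary coding, which they also use.

**Algorithm A. LEARN($X$)**

1. If $Q(X)=0$, stop.
2. Put each vertex of $X$ into one of $b=\lceil\sqrt{\log n}\rceil$ buckets at random. Query every bucket and every union of two buckets. If a bucket is positive, go to line 5.
3. For each ordered pair $(Y,Y')$ of buckets with positive union, each bit position and each bit value, query $Y'$ together with the vertices of $Y$ whose names have that value in that position.
4. If in every case exactly one of the two values is positive, read off one edge for each positive pair and stop.
5. Run the algorithm of [1] on $X$.

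**Lemma 2.4.1.** *LEARN always identifies $G[X]$, in $O(1)$ rounds and with $1+O(e(X)\log n)$ expected queries.*

**Proof.** Let $m=e(X)\ge1$. If the test in line 4 succeeds, then in every positive pair exactly one vertex of $Y$ has a neighbor in $Y'$, and conversely. So the output is correct. Lines 2–4 cost $O(m\log n)$.

Line 5 costs $O(m\log n)$ if $m\ge(\log\log n)^2$. For smaller $m$, it is reached only if two non-isolated vertices share a bucket. This has probability at most $2m^2/b=O(1/\log\log n)$, which gives the same expected cost. □

**Remark.** Given independent sets $I$ and $Y$, we can find the $d$ vertices of $Y$ with a neighbor in $I$ using $1+O(d\log n)$ expected queries. Treat $I$ as one vertex and learn the star that it forms with $Y\setminus I$. We call this a *neighbor search*.

The second algorithm partitions $V$ into independent sets. Here $c$ is a large constant.

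**Algorithm B. PARTITION($V$)**

*Part 1. ATTEMPT($k$)*

1. For each power of two $z\le8k$, query $\lceil c\log k\rceil$ random sets of density $1/z$. Select the least $z$ for which at least half are independent. If there is none, fail.
2. Query $\lceil cz\log n\rceil$ random sets of density $1/(2z)$. If the independent ones leave more than $4z$ vertices uncovered, fail.
3. Make these independent sets disjoint, and add the uncovered vertices as singletons.

*Part 2.*

1. Run ATTEMPT($\log n$). If it fails, run ATTEMPT($n$). If that fails too, take all singletons.
2. Arrange the classes in groups of $b=\lceil\sqrt{\log n}\rceil$. Query the union of each group, and merge the group if its union is independent.

**Lemma 2.4.2.** *If $\tau\ge1$, PARTITION takes $O(1)$ rounds and $O(\tau\log n)$ expected queries. It outputs a partition into an expected $O(\tau\sqrt{\log n})$ independent sets.*

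**Proof.** With probability at least $1-k^{-2}$, all frequencies in line 1 of ATTEMPT($k$) are within $1/4$ of their means. Assume this. A set of density $1/z$ is independent with probability at least $1-\tau/z$. So a selected $z$ is at most $8\tau$, and some $z$ is selected if $\tau\le k$. For the selected $z$, a set of density $1/z$ is independent with probability at least $1/4$.

Let $S,S'$ be drawn independently with density $1/(2z)$. Call $v$ *bad* if $S\cup\{v\}$ is independent with probability less than $1/16$. If there are $\beta$ bad vertices, then
$$\tfrac14\le\Pr[S\cup S'\text{ is independent}]\le e^{-\beta/(2z)}+\tfrac1{16},$$
so $\beta\le4z$. Each set in line 2 is independent and contains a given good vertex with probability at least $1/(32z)$. Hence line 2 fails with probability at most $n^{-2}$.

Thus ATTEMPT($k$) has expected cost $O(\log^2k+\tau\log n)$. Unless $\tau>\log n$, the second attempt is made with probability $O(1/\log^2n)$. It fails with probability $O(n^{-2})$. So the expected cost and the expected number of classes before merging are both $O(\tau\log n)$.

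Finally, at most $\tau$ groups meet a fixed minimum vertex cover, and all the others are merged. This leaves an expected $O(\tau\log n/b+b\tau)$ classes. □

# Chapter 3. Main Result

## 3.1. Algorithms

For Algorithms 1–4 we add isolated dummy vertices so that $n=2^{2^J}$. This at most doubles $\log n$. Put $p_j=2^{-2^j}$ for $0\le j\le J$. Then $p_0=1/2$, $p_{j+1}=p_j^2$ and $p_J=1/n$.

The basic step draws random vertices and removes a vertex once it has been hit $K$ times by surviving neighbors. We first describe it as a random process. Lemma 3.2.2 will carry it out with queries.

For $K=1$ this is the random greedy independent set process. Its execution in $O(\log\log n)$ batches is due to Ahn et al. [2]. Its connections with vertex covers and with fractional matchings are due to Veldt [14] and Assadi et al. [5], respectively. Using a vertex sample to imitate the uniform growth of a fractional matching appears in [8].

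**Algorithm 1. PEEL($X,p,K$)**, where $p\in\{p_0,\dots,p_J\}$

1. Put $s=pn$ and $A_1=X$. Draw $u_1,\dots,u_s$ independently and uniformly from $V$.
2. **For** $i=1,\dots,s$: call step $i$ *active* if $u_i\in A_i$. Let $c_v(i)$ be the number of active steps $i'\le i$ with $u_{i'}v\in E$. Put $A_{i+1}=\{v\in X:c_v(i)<K\}$.
3. Put $D=X\setminus A_{s+1}$, and $T_v=|\{i\le s:v\in A_i\}|$ for $v\in X$.
4. Give each $v\in X$ an independent uniform label $\theta_v\in\{0,\dots,n-1\}$. Let $F$ consist of the edges $uv$ of $G[X]$ with $\theta_u\oplus\theta_v<\min(T_u,T_v)$, where $\oplus$ is bitwise addition modulo 2.
5. If $K=1$, let $M'$ be a maximum matching of $F$. Otherwise take a matching of $F$ covering as many vertices of $D$ as possible, and let $M'$ consist of its edges that meet $D$.
6. **Output** $(D,M')$.

**Algorithm 2. VERTEX_COVER($V$)**

1. Run PARTITION($V$), and put $C=\emptyset$.
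2. **For** $j=J,\dots,0$: run lines 1–3 of PEEL($V\setminus C,p_j,1$) and add $D$ to $C$.
3. Run LEARN($V\setminus C$) and add one end of each edge found to $C$.
4. **Output** $C$.

A *wave* is a sequence of calls of PEEL with $j=J,\dots,0$, each omitting the vertices removed by its predecessors. We need $O(J)$ waves, so we let them overlap in time.

Below, $M$ is the matching built so far, and $R$ always denotes the current set $V\setminus V(M)$. The input $C$ is a vertex cover of $G[R]$ and is used only to carry out PEEL. The call $(\rho,j)$, for $1\le\rho\le P$ and $0\le j\le J$, is assigned to *slot* $193\rho-192j$.

**Algorithm 3. WAVES($C;K_1,\dots,K_P$)**

1. Put $D_\rho=\emptyset$ for all $\rho$.
2. **For** each slot, in increasing order, do lines 3–5.
3. For all calls $(\rho,j)$ of the slot in parallel, let $(D_{\rho,j},M_{\rho,j})=$ PEEL($R\setminus D_\rho,p_j,K_\rho$), and add $D_{\rho,j}$ to $D_\rho$.
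4. Go through these matchings in decreasing order of $\rho$. *Accept* an edge into $M$ if both its ends are still in $R$.
5. If the slot contains a call $(\rho,0)$, run LEARN($R\setminus D_\rho$) and add a maximal matching of this graph to $M$.
6. **Output** $D_P\cap R$, which is a vertex cover of $G[R]$ by line 5.

We use WAVES twice. With all $K_\rho=1$ it is cheap, and it shrinks the cover geometrically. Once the cover is small we can afford growing values of $K_\rho$, which shrink it doubly exponentially.

**Algorithm 4. MAXIMAL_MATCHING($V$)**

1. Put $M=\emptyset$. If $Q(V)=0$, go to line 5.
2. $C\leftarrow$ VERTEX_COVER($V$).
3. $C'\leftarrow$ WAVES($C;1,\dots,1$), with $P=96(4J+1)$.
4. If $C'\ne\emptyset$, run WAVES($C';K_1,\dots,K_P$). Here $K_1=(42(J+1))^4$, $K_{\rho+1}=\lfloor K_\rho^{5/4}\rfloor$, and $P$ is the first index with $K_P>n$.
5. **Output** $M$.

The deterministic algorithm has an integer parameter $1\le t\le n$.

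**Algorithm 5. DETERMINISTIC_MATCHING($V,t$)**

1. Split $V$ into $g=\lceil n/t\rceil$ groups of size at most $t$, and run the sequential algorithm in all groups in parallel. Matched vertices always leave their groups.
2. Put $d=\lceil g/t\rceil$ and declare every pair of groups *waiting*.
3. **Repeat** lines 4–6 until all pairs are *closed*.
4. *Open* waiting pairs as long as this is possible with no group lying in more than $d$ open pairs.
5. Query the union of each open pair, and close the negative pairs.
6. Choose a maximal family of disjoint positive pairs. In parallel, find an edge in each by binary search and add it to the matching.

## 3.2. Analysis

### 3.2.1. One call of PEEL

Give each edge $uv$ of $G[X]$ the weight $y_{uv}=\min(T_u,T_v)/n\le p$. Let $y(v)$ be the total weight at $v$, and let $w=\sum_e y_e$ be the *weight of the call*. Put $h_v=\min(K,c_v(s))$.

**Lemma 3.2.1.** *For fixed $X,p,K$ the following hold.*

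(a) *Always $p\,e(X\setminus D)\le w$.*

(b) *$\sum_{v\in X}\mathbb E h_v=2\,\mathbb Ew$, and hence $\mathbb E|D|\le2\,\mathbb Ew/K$.*

(c) *For every fixed set $U$,*
$$\mathbb Ew\le\sum_{v\in U\cap X}\mathbb Eh_v+p\,e(X\setminus U).$$
*The expected number of edges of $F$ avoiding $U$ is at most $p\,e(X\setminus U)$.*

(d) *If $K=1$, then $\mathbb E|M'|\ge\mathbb Ew/8$.*

(e) *If $K\ge2$, then $|M'|\le|D|$ and $\mathbb E|D\setminus V(M')|\le13K^{-3/2}\,\mathbb Ew$.*

**Proof.** Edges inside $X\setminus D$ have weight $p$, which gives (a).

Let $\pi_i(v)$ be the number of neighbors of $v$ in $A_i$, divided by $n$. This is the conditional probability that $c_v$ increases at step $i$. We have
$$y(v)=\sum_{i\le T_v}\pi_i(v),\qquad h_v=c_v(T_v),$$
and the event $i\le T_v$ is decided before step $i$. Thus $h_v-y(v)$ is a sum of martingale differences, and
$$\mathbb Eh_v=\mathbb Ey(v),\qquad \mathbb E(h_v-y(v))^2\le\mathbb Ey(v).\tag{1}$$
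Given $u_1,\dots,u_s$, an edge $e$ lies in $F$ with probability $y_e$, and these events are independent for the edges at any one vertex. Parts (b) and (c) follow.

(d) When $K=1$, the conditional expectation of $\sum_{i\le i'\le T_v}\pi_{i'}(v)$ before step $i$ is a probability, namely that $v$ is removed at step $i$ or later. Therefore
$$\mathbb Ey(v)^2\le2\,\mathbb E\sum_{i\le T_v}\pi_i(v)\sum_{i\le i'\le T_v}\pi_{i'}(v)\le2\,\mathbb Ey(v).$$
Keep each edge of $F$ with probability $1/4$, and then delete one edge from every adjacent pair of kept edges. The result is a matching of expected size at least
$$\tfrac14\mathbb Ew-\tfrac1{32}\sum_v\mathbb Ey(v)^2\ge\tfrac18\mathbb Ew.$$

(e) Every edge of $M'$ meets $D$, so $|M'|\le|D|$. Let $d_v$ be the degree of $v$ in $F$. Given the $u_i$, it has mean $y(v)$ and variance at most $y(v)$. With (1), this gives $\sum_v\mathbb E(d_v-h_v)^2\le4\,\mathbb Ew$.

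Put $a=\lceil\sqrt K\rceil$ and $\xi=\sum_v\max(0,|d_v-h_v|-a)$. Since $|x|-a\le x^2/(4a)$, we have $\mathbb E\xi\le\mathbb Ew/\sqrt K$.

Deleting at most $\xi$ edges reduces the maximum degree of $F$ to at most $K+a$. As $h_v=K$ on $D$, the degrees in $D$ then sum to at least $(K-a)|D|-3\xi$. By Vizing's theorem, some matching covers at least $((K-a)|D|-3\xi)/(K+a+1)$ vertices of $D$. It misses at most
$$\frac{(2a+1)|D|+3\xi}{K}\le\frac{5\sqrt K\,|D|+3\xi}{K}$$
of them. Take expectations and use (b). □

**Lemma 3.2.2.** *Suppose we know a partition $\Pi$ of a superset of $X$ into independent sets, and a vertex cover $C$ of $G[X]$. Let $S=X\cap\{u_1,\dots,u_s\}$. Put $\ell=1$ if $K=1$, and $\ell=\lceil c\log n\rceil$ otherwise.*

*PEEL can be carried out in $O(1)$ rounds. The result is exact outside a bad event, which has probability at most $n^{-10}$ and is empty if $K=1$. The expected number of queries made outside that event is*
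$$O\big(\ell^2|\Pi|+|C|+(\ell^3\,\mathbb Ew+\mathbb Ee(S))\log n\big).$$
*Lines 1–3 do not need $C$.*

**Proof.** *Step 1: the active steps.* Run LEARN($S$), which determines which steps are active. Call two steps adjacent if their vertices are adjacent. An active step has fewer than $K$ earlier adjacent active steps. So greedy coloring in time order divides the active steps into $K$ classes, each corresponding to an independent set.

*Step 2: the candidates.* Draw $\ell$ samples of the active steps, each keeping every step independently with probability $1/K$. Color each sample greedily in time order. A sample *sees $v$ by time $t$* if it contains a step $i\le t$ with $u_iv\in E$. The call is *good* if every sample needs at most $\ell$ colors and, for all $v$ and $t$:

- if $c_v(t)<K$, some sample does not see $v$ by time $t$;
- if $c_v(t)\ge K$, some sample does;
- if $c_v(t)\ge K\ell$, all samples do.

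For $K=1$ this always holds. For $K\ge2$, a step has at least $\ell$ earlier neighbors in a given sample with probability at most $1/\ell!$. The three listed conditions fail with probabilities at most $(3/4)^\ell$, $e^{-\ell}$ and $\ell e^{-\ell}$. By a union bound, the call is good with probability at least $1-n^{-10}$. From now on we count queries only when it is good.

Make a neighbor search from each color class of each sample into each class of $\Pi$, restricted to $X$. This finds the *candidates*, the vertices of $X$ seen by some sample by time $s$. They include all of $D$. A sample sees $v$ with conditional probability at most $h_v/K$, so the expected number of candidates is at most $2\ell\,\mathbb Ew/K$. This step costs $O(\ell^2|\Pi|+\ell^3\,\mathbb Ew\log n)$.

*Step 3: approximate times.* For each candidate $v$, each power of two $t\le s$, and each color class $I$ of each sample, query $\{v\}\cup\{u_i:i\in I,\ i\le t\}$. Let $t_v$ be the least such $t$ by which all samples see $v$, or $s$ if there is none. If $v\in D$, then $c_v(t_v)\ge K$. This step costs $O(\ell^3\,\mathbb Ew\log n)$.

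*Step 4: exact times.* For each candidate $v$, make a neighbor search from $\{v\}$ into each of the $K$ classes of Step 1, restricted to steps $i\le t_v$. If at least $K$ adjacent active steps are found, put $v$ in $D$ and let $T_v$ be the index of the $K$-th. All other vertices have $T_v=s$. The cost for $v$ is $K+O(c_v(t_v)\log n)$.

To bound it, let $\sigma$ be the first time at which $c_v$ reaches $K\ell$, or $s$ if it never does. Then $t_v\le\sigma'=\min(2\sigma,s)$. Both $\sigma$ and $\sigma'$ are stopping times, and $\pi_i(v)$ is nonincreasing in $i$. Hence
$$\mathbb Ec_v(\sigma')=\mathbb E\sum_{i\le\sigma'}\pi_i(v)\le2\,\mathbb E\sum_{i\le\sigma}\pi_i(v)=2\,\mathbb Ec_v(\sigma)\le2\ell\,\mathbb Eh_v.$$
So this step costs $O(\ell\,\mathbb Ew\log n)$.

*Step 5: the graph $F$.* For each power of two $t\le s$, divide $\{v\in X:T_v>t/2\}$ into *blocks* according to $\lfloor\theta_v/t\rfloor$. Run LEARN on every block containing a vertex $v\in C\cup D$ with $T_v\le t$. Over all $t$, at most $|C|+|D|$ blocks are selected.

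Let $uv\in F$ with $T_v\le T_u$, and choose $t$ with $t/2<T_v\le t$. Then $u$ and $v$ lie in one block. This block is selected: either $v\in D$, or $T_u=T_v=s$ and one of $u,v$ is in $C$. So we obtain all of $F$.

An edge $e$ of $G[X]$ can lie in a block of scale $t$ only if $t<2ny_e$, and then it does so with probability $t/n$. Summing over $t$, the blocks contain at most $4\,\mathbb Ew$ edges in expectation. This step costs $O(|C|+\mathbb Ew\log n)$. □

In Algorithm 2, $\Pi$ comes from PARTITION. In Algorithm 3, it consists of $R\setminus C$ and the singletons of $C$.

### 3.2.2. Progress of the waves

In this subsection PEEL is the exact process. Each call uses new random bits, so Lemma 3.2.1 applies conditionally on the state at the start of its slot. Let $w_{\rho,j}$ be the expected weight of call $(\rho,j)$, and let $w_\rho=\sum_jw_{\rho,j}$.

The schedule has two properties.

**(S1)** If two different calls share a slot, their wave numbers differ by a nonzero multiple of 192.

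**(S2)** For $i\ge1$, call $(\rho,\max(j-i,0))$ lies in an earlier slot than call $(\rho+i,j)$.

Let $X$ be the input of call $(\rho+i,j)$, and take $D_\rho$ at the start of that call. If $j\le i$, wave $\rho$ has ended, so $e(X\setminus D_\rho)=0$. If $j>i$, then (S2) and Lemma 3.2.1(a) give
$$p_j\,\mathbb Ee(X\setminus D_\rho)\le\frac{p_j}{p_{j-i}}\,w_{\rho,j-i}\le2^{-i}w_{\rho,j-i},\tag{2}$$
because $p_j/p_{j-i}\le p_{j-1}\le p_i\le2^{-i}$.

**Lemma 3.2.3.** *In line 3 of Algorithm 4, $\sum_\rho w_\rho=O(\tau)$ and $\mathbb E|C'|=O(\tau/\log^4n)$.*

**Proof.** Apply Lemma 3.2.1(c) with $U$ a minimum vertex cover of $G$. Here $h_v$ is the indicator of $v\in D$, and a vertex is removed at most once in a wave. Hence $w_\rho\le\tau$ for every $\rho$.

Let $N_\rho$ be the total number of edges accepted from waves later than $\rho$ in line 4 of WAVES. These edges are disjoint, so at most $|D_\rho|$ of them meet the final set $D_\rho$. By Lemma 3.2.1(b), $\mathbb E|D_\rho|\le2w_\rho$. Each of the other edges belongs to the graph $F$ of some call $(\rho+i,j)$ and avoids $D_\rho$. By Lemma 3.2.1(c) and (2), their expected number is at most $\sum_{i\ge1}2^{-i}w_\rho$. Thus
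$$\mathbb EN_\rho\le3w_\rho.$$

In the slot of call $(\rho+i,j)$, every edge of $M_{\rho+i,j}$ meets an edge accepted in that slot from a wave numbered at least $\rho+i$. So this slot contributes at least $|M_{\rho+i,j}|/2$ to $N_\rho$. By (S1), these slots are all distinct for $1\le i\le192$. Lemma 3.2.1(d) now gives
$$w_{\rho+1}+\dots+w_{\rho+192}\le16\,\mathbb EN_\rho\le48w_\rho,\tag{3}$$
where terms beyond $P$ are omitted.

Divide the waves into $4J+1$ consecutive batches of 96. Apply (3) to the wave of least weight in a batch. It shows that the next batch has at most half the total weight of this one. The first batch has weight at most $96\tau$. Hence $\sum_\rho w_\rho\le192\tau$ and
$$\mathbb E|C'|\le2w_P\le192\,\tau\,2^{-4J}=192\,\tau/\log^4n.\qquad\square$$

**Lemma 3.2.4.** *Condition on the state before line 4 of Algorithm 4, and put $B=K_1|C'|$. Then every call made in that line satisfies $w_{\rho,j}\le B$.*

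**Proof.** We use induction on the slot. For the first wave, apply Lemma 3.2.1(c) with $U=C'$.

Consider call $(\rho+1,j)$, and let $U=D_\rho\cap R$ at the start of its slot. Lemma 3.2.1(c), inequality (2) and the induction hypothesis give
$$w_{\rho+1,j}\le K_{\rho+1}\,\mathbb E|U|+B/2.$$

A vertex of $U$ was removed by an earlier call $(\rho,j')$ and stayed unmatched in that slot. For each of the at most $J+1$ such calls, this can happen in two ways.

First, $M_{\rho,j'}$ may miss the vertex. By Lemma 3.2.1(e), this accounts for at most $13BK_\rho^{-3/2}$ vertices in expectation.

Second, its edge may be rejected because it meets an edge accepted from another call of the slot. By (S1), that call belongs to a wave $\rho'\ge\rho+192$. Each accepted edge leaves at most two vertices of $M_{\rho,j'}$ unmatched in this way. By Lemma 3.2.1(b) and (e), the expected number of these vertices is at most
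$$2\sum_{\rho'\ge\rho+192}\frac{2B}{K_{\rho'}}\le\frac{8B}{K_{\rho+192}}\le8BK_\rho^{-3/2}.$$
Here we used $K_{\rho+1}\ge\max(2K_\rho,K_\rho^{6/5})$.

Therefore $K_{\rho+1}\,\mathbb E|U|\le21(J+1)BK_\rho^{-1/4}\le B/2$, by the choice of $K_1$. □

### 3.2.3. Query complexity and number of rounds

**Theorem 3.2.5.** *Algorithm 4 always outputs a maximal matching and uses $O(\log\log n)$ rounds. On every graph with matching number $\mu\ge1$, it asks $O(\mu\log n)$ queries in expectation.*

**Proof.** *Correctness.* Every edge added to $M$ was found by LEARN and is disjoint from the earlier ones. Lines 2 and 3 are carried out exactly, so $M$ is maximal if $C'=\emptyset$. Otherwise the last wave of line 4 has $K_P>n$. Step 4 of Lemma 3.2.2 then removes no vertex, even in a bad call. So $D_P=\emptyset$, and the last slot learns $G[R]$ and makes $M$ maximal.

*Rounds.* In both uses of WAVES we have $P=O(J)$. So there are $O(J)$ slots, each taking $O(1)$ rounds. Algorithm 2 also takes $O(J)$ rounds, and $J=\log\log n$.

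*Queries.* There are $O(J^2)$ calls, so some call is bad with probability $O(J^2n^{-10})$. Whatever its input and samples are, a call costs $O(n^3)$ expected queries, and so does each use of LEARN. Executions with a bad call therefore add only $O(1)$ to the expectation, and we may use the bounds for the exact process.

In call $(\rho,j)$ with $j<J$, Lemma 3.2.1(a) for the preceding call of the wave gives
$$\mathbb Ee(S)\le p_j^2\,\mathbb Ee(X)=p_{j+1}\,\mathbb Ee(X)\le w_{\rho,j+1}.$$
For $j=J$ we have $|S|\le1$, so $e(S)=0$. The graph learned at the end of the wave has at most $2w_{\rho,0}$ edges in expectation. By Lemmas 2.4.1 and 3.2.2, wave $\rho$ therefore costs
$$O\big(J\ell^2\,\mathbb E|\Pi|+\ell^3w_\rho\log n\big).\tag{4}$$

The same estimate applies to lines 2–3 of Algorithm 2. Their total expected weight is at most $\tau$, as at the start of the proof of Lemma 3.2.3. Lemma 3.2.1(a) and (b) then give $\mathbb E|C|\le4\tau$. Combining (4) with Lemmas 2.4.2, 3.2.3 and 3.2.4 gives the following table.

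| Line of Algorithm 4 | Expected number of queries |
|---|---|
| 1 | $1$ |
| 2 | $O(J\tau\sqrt{\log n}+\tau\log n)$ |
| 3 | $O(J^2\tau+\tau\log n)$ |
| 4 | $O(J^2K_1\log^4n)\cdot\mathbb E\lvert C'\rvert=O(J^6\tau)$ |
| Total | $O(\tau\log n)$ |

Since $\tau\le2\mu$, the proof is complete. □

### 3.2.4. The deterministic algorithm

**Theorem 3.2.6.** *Algorithm 5 finds a maximal matching in $O(t\log^2n)$ rounds with $O((n+n^2/t^2)\log n)$ queries. Consequently, for every $r\ge1$, the least worst-case number of queries of a deterministic $r$-round algorithm is*
$$\Omega\!\left(n\log n+\frac{n^2}{r^2\log^2n}\right)\quad\text{and}\quad O\!\left(n\log n+\frac{n^2\log^5n}{r^2}\right).$$

**Proof.** After line 1 every group is independent, and the union of a closed pair stays independent. So the final matching is maximal. Also, each edge found in line 6 takes one vertex from each group of its pair.

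By the maximality in line 6, every positive open pair loses at least one of its at most $2t$ vertices in each iteration. Hence a pair stays open for at most $2t+1$ iterations.

Let $W$ be the graph of waiting pairs, whose vertices are the groups. At some moment, let $\mathcal C$ be a minimum vertex cover of $W$, of size $k\ge1$. After $2t+1$ more iterations, all open pairs meet $\mathcal C$.

Consider a later iteration in which $W$ still has cover number greater than $k/2$ after line 4. The groups lying in $d$ open pairs cover $W$, so there are more than $dk/4$ open pairs. One of two cases occurs.

1. At least $dk/8$ of them are closed. Only $kg$ pairs can meet $\mathcal C$, so this happens at most $8g/d\le8t$ times.
2. At least $dk/8$ of them are positive. Then line 6 chooses at least $k/16$ pairs, and each removes a vertex from a group in $\mathcal C$. This happens at most $16t$ times.

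So the cover number of $W$ halves within $O(t)$ iterations, and there are $O(t\log n)$ iterations in all. Each takes $O(\log n)$ rounds, and line 1 takes $O(t\log n)$ rounds.

Line 5 asks at most $gd\le g^2/t+g$ queries per iteration. Lines 1 and 6 ask $O(n\log n)$ queries altogether. This proves the first statement.

If $r$ exceeds a large constant times $\log^2n$, take $t=\min(n,\Theta(r/\log^2n))$. For smaller $r$, query all pairs of vertices in one round. The lower bound is Theorem 2.3.1 together with Theorem 2.3.3. □

# Concluding remarks

With $O(n\log n)$ edge-detecting queries, a maximal matching takes $\Theta(\log\log n)$ rounds with randomization. Without randomization it takes $\sqrt n$ rounds, up to polylogarithmic factors. Our constants are large, and we have not tried to reduce them. Two questions remain.

1. Is the exponent $1+1/(2^r-1)$ of Theorem 2.3.2 attained for each fixed $r$?
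2. How many rounds does a randomized algorithm need to find a maximal matching of a hidden 3-uniform hypergraph with a near-linear number of queries?
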